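# Vaguelette decompositions for boxcar and step blur

Claude

*Autonomous unpublished manuscript*

**Summary.** The wavelet–vaguelette approach to deconvolution needs a basis that nearly diagonalizes the blur and is unconditional in the spaces that measure smoothness and loss. For the periodic boxcar, Meyer wavelets do not provide one. We ask whether any basis does. For every irrational width we construct an orthonormal basis whose vaguelettes are Riesz bases and which is unconditional in $L^p$ and $B^s_{p,r}$ for all $1<p<\infty$, with constants independent of the width. We then classify the step kernels with rationally independent knots and no vanishing Fourier coefficient. For $1<p<\infty$, $p\ne2$, such a basis exists if and only if the kernel has a single upward jump, a single downward jump, or exactly four jumps, all of the same size. Thus a shutter with generic timing has one if it opens once or twice, and has none if it opens three times. The obstruction comes from Besicovitch sets. For the step kernels that have such a basis, thresholding comes within a logarithmic factor of the minimax $L^p$-risk over Besov balls with integrability index in $(1,\infty)$, and we identify its maxisets.

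*Keywords:* Besicovitch set; Boxcar; Deconvolution; Maxiset; Unconditional basis; Vaguelette

## 1. Deconvolution and unconditional bases

Consider the estimation of a real function $f$ on the circle $T=\mathbb R/\mathbb Z$ from

$$Y_n(\mathrm dt)=f*g(t)\,\mathrm dt+n^{-1/2}W(\mathrm dt),\tag{1}$$

where $W$ is Gaussian white noise and $g$ is a known, real, integrable kernel. We assume throughout that none of its Fourier coefficients $g_l$ is zero.

The wavelet–vaguelette decomposition of Donoho (1995) reduces such problems to co-ordinatewise estimation. It rests on two properties. The images of the basis under the blur, and under its inverse adjoint, are Riesz bases after rescaling. Also, the basis is unconditional in $L^p$ and in Besov spaces, so that loss and smoothness can be read from the sizes of the coefficients (Donoho, 1993).

Johnstone *et al.* (2004) verified the Riesz property for periodized Meyer wavelets when $(g_l)$ decays regularly. In their section 3.3 they left it open for the boxcar $g=(2a)^{-1}\mathbb I_{[-a,a]}$, whose coefficients $\sin(2\pi la)/(2\pi la)$ oscillate. A short argument (remark 1) shows that it fails. This suggests a different question. *Is the failure due to the wavelets or to the blur? For which blurs does some basis have both properties?*

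We answer this for step kernels with rationally independent knots (theorem 1). For the boxcar the wavelets are at fault, and a suitable basis exists for every irrational width. For a shutter that opens three times the blur is at fault, and no basis will do.

The closest earlier construction is that of Kalifa and Mallat (2003), whose mirror wavelets refine the frequency partition towards a zero of a discrete transfer function. We borrow their principle that $|g_l|$ should be roughly constant on the spectrum of each basis function. Here, however, the small coefficients are scattered along the orbit of a rotation, and intervals of frequencies cannot be used. Vaguelette and Riesz properties of filtered wavelets were studied by Didier *et al.* (2012), and redundant decompositions by Candès and Donoho (2002) and Ebner *et al.* (2020). For the boxcar, Johnstone and Raimondo (2004) found minimax $L^2$-rates over ellipsoids and hyperrectangles. Upper bounds in $L^p$ were obtained for badly approximable widths by Johnstone *et al.* (2004), and for almost all widths by Kerkyacharian *et al.* (2007). We know of no earlier basis with both properties for the boxcar when $p\neq2$, and of no earlier result that excludes all bases for a step kernel.

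Section 2 gives the definitions, Section 3 the main results and Section 4 their consequences for model (1). Proofs are in Appendices A and B.

## 2. Motivations and preliminaries

### 2.1. Vaguelette decompositions

Write $e(x)=\exp(2\pi\mathrm ix)$ and $e_l(t)=e(lt)$. For $A\subset\mathbb Z$, let $P_A$ be the projection on the frequencies in $A$. For $s>0$, $1<q<\infty$ and $1\le r\le\infty$, we norm $B^s_{q,r}(T)$ by the $\ell_r$-norm of $(2^{js}\|P_{I_j}f\|_q)_{j\ge0}$, where $I_0=\{0\}$ and $I_j=\{2^{j-1}\le|l|<2^j\}$.

*Definition 1.* A real orthonormal basis $(b_i)$ of $L^2(T)$, with numbers $\kappa_i>0$, is a *vaguelette decomposition* for $g$ if there are Riesz bases $(\mathcal U_i)$ and $(\mathcal V_i)$ of $L^2(T)$ such that

$$g*b_i=\kappa_i\mathcal V_i,\qquad \check g*\mathcal U_i=\kappa_ib_i,\qquad\text{where }\check g(t)=g(-t).$$

It is *unconditional* in a space $X$ if the $b_i$ belong to $X$ and

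$$\Big\|\sum_{i\in I}\varepsilon_i\langle f,b_i\rangle b_i\Big\|_X\le C\|f\|_X\tag{2}$$

for all finite $I$, all $\varepsilon_i\in[-1,1]$ and all $f\in X\cap L^2$.

The trigonometric basis always qualifies in $L^2$ and $B^s_{2,r}$. The question therefore concerns the other exponents, which include those that model spatially inhomogeneous signals.

Testing the upper Riesz bounds on $e_l$ gives

$$\sum_i|\langle b_i,e_l\rangle|^2\left(\frac{|g_l|^2}{\kappa_i^2}+\frac{\kappa_i^2}{|g_l|^2}\right)\le C,\qquad l\in\mathbb Z.\tag{3}$$

*Remark 1.* For periodized Meyer wavelets, $\sum_k|\langle\Psi_{j,k},e_l\rangle|^2=|\hat\psi(2\pi l/2^j)|^2$. With level-dependent values $\kappa_j$, inequality (3) forces $|g_l|\asymp\kappa_j$ on an interval of frequencies $l\asymp2^j$ whose length is of order $2^j$. For irrational $a$, the minimum of $|\sin(2\pi la)|$ over such an interval tends to 0 and the maximum tends to 1. Hence the two systems of candidate boxcar vaguelettes of Johnstone *et al.* (2004) cannot both be Riesz bases. Being biorthogonal, with one a Riesz basis only if the other is, they both fail.

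### 2.2. Step kernels

A step kernel is a piecewise constant function on $T$ with non-zero jumps $c_1,\dots,c_J$ at distinct knots $a_1,\dots,a_J$, where $J\ge2$. Then $\sum c_k=0$ and

$$g_l=\frac1{2\pi\mathrm il}\sum_{k=1}^Jc_k\,e(-la_k),\qquad l\ne0.\tag{4}$$

The knots are *independent* if $1,a_2-a_1,\dots,a_J-a_1$ are linearly independent over $\mathbb Q$, as they are for almost all choices. The kernel is *monotone* if it has exactly one upward jump or exactly one downward jump. The boxcar is monotone in this sense, and so is a staircase version of a decaying detector response. Uniform motion seen through a shutter that opens $m$ times gives $2m$ jumps of equal size.

### 2.3. Gauges

For $\alpha\in\mathbb R$ and $\beta,\gamma\in\mathbb R^k$, $k\ge0$, define the *gauge*

$$\rho(l)=\min_{m\in\mathbb Z,\;m'\in\mathbb Z^k}\Big(|l\alpha-\gamma\cdot m'-m|^{1/2}\vee2|l\beta-m'|_\infty\Big).\tag{5}$$

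We say that it has dimension $k+1$. For $k=0$, $\rho(l)^2=\|l\alpha\|$, the distance from $l\alpha$ to the nearest integer.

Choose $m'$ so that $y(l)=l\beta-m'\in[-\frac12,\frac12)^k$, and then $m$ so that $x(l)=l\alpha-\gamma\cdot m'-m\in[-\frac12,\frac12)$. These choices attain the minimum, since they give a value of at most 1 and any other $m'$ gives at least 1. A gauge is even and subadditive. Moreover, for integers $h\ge1$,

$$\rho(hl)\ge h^{1/2}\rho(l)\qquad\text{if }h\rho(l)<\tfrac12,\tag{6}$$

because then $x(hl)=hx(l)$ and $y(hl)=hy(l)$.

Let $\rho_1,\dots,\rho_d$ be gauges that are positive for $l\ge1$, and put $\rho_0(l)=|l|$. Let $D$ be 1 plus the sum of their dimensions. For $l,l'\ge1$ set

$$t(l)=\big(\lfloor\log_2\rho_j(l)\rfloor\big)_{0\le j\le d},\qquad\Delta(l,l')=|t(l)-t(l')|_\infty.$$

We say that $g$ satisfies *condition G* if, for some such family of gauges,

$$\sup\{|g_l/g_{l'}|:\Delta(l,l')\le C\}<\infty\qquad\text{for every }C.$$

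A boxcar of irrational half-width $a$ satisfies it, since $|g_l|\asymp\|2la\|/(la)$ with absolute constants. The condition is preserved under convolution of kernels.

## 3. Existence of vaguelette decompositions

### 3.1. The classification

**Theorem 1.** Let $g$ be a step kernel with independent knots and no vanishing Fourier coefficient. The following statements are equivalent.

(a) For some $p\in(1,\infty)$, $p\ne2$, $g$ has a vaguelette decomposition that is unconditional in $L^p$ or in some $B^s_{p,r}$.

(b) The kernel $g$ has a vaguelette decomposition that is unconditional in all the spaces $L^p$ and $B^s_{p,r}$ with $1<p<\infty$.

(c) Either $g$ is monotone, or $J=4$ and $|c_1|=|c_2|=|c_3|=|c_4|$.

*Remark 2.* With independent knots, a shutter may therefore open twice, but only if the two openings transmit the same intensity. The Diophantine type of the knots plays no role.

Each direction follows from a more general result.

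### 3.2. A basis adapted to the gauges

**Theorem 2.** Let $\rho_1,\dots,\rho_d$ be gauges that are positive for $l\ge1$. There are a partition of the positive integers into finite *tiles*, of $\Delta$-diameter at most $C(D)$, and a real orthonormal basis $(b_i)$ of $L^2(T)$ with the following properties.

(a) It consists of the constant 1 and, for each tile $A$, a basis of the trigonometric polynomials with spectrum in $A\cup(-A)$.

(b) It is unconditional in every $L^p$ and $B^s_{p,r}$, $1<p<\infty$. The constants depend only on $D$ and on the indices of the space.

(c) If $g$ satisfies condition G for these gauges, it is a vaguelette decomposition for $g$, with $\kappa_i=\min_{l\in A}|g_l|$ on the tile $A$ and $\kappa_i=|g_0|$ for the constant.

*Remark 3.* For the boxcar $D=2$, and the Riesz bounds and unconditionality constants are uniform over all irrational widths, including Liouville numbers. The theorem also covers any finite convolution of boxcars of irrational widths, whatever the arithmetic relations between them.

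*Remark 4.* The natural blocks of frequencies are the sets on which $t(l)$ is constant. These need not be complete sets of residues modulo a sublattice, so they carry no obvious analogue of the sampling basis. We complete each block by borrowing the missing residues from higher frequencies with comparable gauge values. The resulting hole is filled from still higher frequencies, and so on. This is a combinatorial form of the decomposition method of Pełczyński (1960). The constants are large, and we make no claim about numerical performance.

### 3.3. The obstruction from curvature

**Theorem 3.** Suppose that $|g_l|\asymp l^{-\nu}|P(l\alpha)|$ for $l\ge1$. Here $\nu$ is real, $P$ is a complex $C^3$-function on $T^d$, and $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. Suppose that there are $\xi^0\in T^d$ and $u,v\in\mathbb R^d$ with

$$P(\xi^0)=\partial_vP(\xi^0)=0,\qquad\partial_v^2P(\xi^0)=-2\,\partial_uP(\xi^0)\ne0.\tag{7}$$

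Then, for $1<p<\infty$ and $p\ne2$, no vaguelette decomposition for $g$ is unconditional in $L^p$ or in any $B^s_{p,r}$.

*Remark 5.* Condition (7) says that $P$ vanishes to third order along a parabola. Although model (1) is one dimensional, a decomposition would produce uniformly bounded multipliers of $L^p(\mathbb R^2)$ that concentrate on this parabola. We exclude them by adapting the argument of Fefferman (1971) for the disc. The theorem concerns bases, and does not rule out good estimators of other kinds.

## 4. Asymptotic theory

In this section $g$ satisfies condition G and $|g_l|\le C/(1+|l|)$. This covers every kernel in theorem 1, part (c). Take the decomposition of theorem 2, and put

$$\theta_i=\langle f,b_i\rangle,\qquad\sigma_i=1/\kappa_i,\qquad\hat\theta_i=\sigma_i\int\mathcal U_i\,\mathrm dY_n,\qquad\delta_n=\{\log(n)/n\}^{1/2}.$$

Fix $1<p<\infty$ and $\eta\ge\sqrt{40p}$. For $n\ge3$ define

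$$\hat f_n=\sum_{i:\,\sigma_i\le n}\hat\theta_i\,\mathbb I(|\hat\theta_i|>\eta\sigma_i\delta_n)\,b_i,\qquad K_p(f,\delta)=\Big\|\sum_i(|\theta_i|\wedge\delta\sigma_i)\,b_i\Big\|_p.$$

### 4.1. Near optimality for every irrational width

**Proposition 1.** Let $\Theta$ be a ball centred at 0 in $B^s_{q,r}$, with $1<q<\infty$, $1\le r\le\infty$ and $s>(1/q-1/p)_+$. Put $R_n=\sup_\Theta K_p(f,n^{-1/2})^p$. Then

$$cR_n\le\inf_{\tilde f}\sup_\Theta\mathbb E\|\tilde f-f\|_p^p\le\sup_\Theta\mathbb E\|\hat f_n-f\|_p^p\le C\log(n)^{p/2}R_n.$$

For the boxcar, given $a_0>0$, the constants are uniform over all irrational $a\in[a_0,\frac12)$.

*Remark 6.* The estimator does not depend on $\Theta$. The size of $R_n$ depends on the arithmetic of the knots, but near optimality holds without evaluating it.

### 4.2. Maxisets

**Proposition 2.** Let $f\in L^p$ and $0<\gamma<1$. Then $\mathbb E\|\hat f_n-f\|_p^p=O(\delta_n^{\gamma p})$ if and only if

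$$\sup_{\delta>0}\;\delta^{-\gamma}\Big\|\sum_i\theta_i\,\mathbb I(|\theta_i|\le\delta\sigma_i)\,b_i\Big\|_p<\infty.\tag{8}$$

*Remark 7.* Once theorem 2 is available, these propositions follow the lines of Donoho (1993, 1995) and Kerkyacharian and Picard (2000). Stating them through the $L^p$-norm of an expansion avoids the Temlyakov property, which we neither need nor claim.

## Appendix A: Proofs

In Appendices A.1–A.3 the letters $n$, $r$, $s$ and $\eta$ are also used as free variables.

### A.1. Outline of the proof of theorem 2

Constants here depend only on $D$, and on $p$ in norm inequalities. Let $\lambda(l)\in\mathbb R^D$ list $l$ and the co-ordinates $y(l)$, $x(l)$ of all the gauges. If the integers $m,m'$ in these co-ordinates are allowed to vary freely, we obtain a lattice $\Lambda\subset\mathbb R^D$. The map $\lambda$ is a bijection from $\mathbb Z$ onto $\Lambda\cap S$, where $S=\mathbb R\times[-\frac12,\frac12)^{D-1}$. This is the cut-and-project picture of Meyer (1972).

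Write $\|(f_i)\|_p=\|(\sum|f_i|^2)^{1/2}\|_p$. A *box* is a product of intervals. A set of integers is *simple* if it is a translate of the inverse image under $\lambda$ of a union of at most $C$ boxes. The *cells* $E_t=\{l\ge1:t(l)=t\}$ are simple. A family $(A_i)$ is an *LP family* if $\|(P_{A_i}f)\|_p\le C\|f\|_p$ for each $1<p<\infty$. Appendix B.1 establishes four rules.

* (R1) If the $S_i$ are simple, then $\|(P_{S_i}f_i)\|_p\le C\|(f_i)\|_p$.
* (R2) Pairwise disjoint unions of cells form an LP family.
* (R3) If $(A_i)$ and $(A'_k)$ are LP families and $w_i\in\mathbb Z$, then $(A_i\cap(w_i+A'_k))_{i,k}$ is an LP family.
* (R4) If $H$ is the union of a disjoint LP family, then $\|(P_Hf_i)\|_p\le C\|(f_i)\|_p$.

We shall prove two claims and then assemble the basis.

*Claim 1.* There is $c\in(0,1)$ with the following property. To each box $B=\prod[-u_k,u_k]\subset S$, $u_k>0$, we can attach a simple set $G$ with $\lambda^{-1}(cB)\subset G\subset\lambda^{-1}(B)$, and an orthonormal basis $(\varphi_z)$ of the polynomials with spectrum in $G$. For any sequence of such boxes, and operators $T_i$ of the form $\sum_z\varepsilon_z\langle\cdot,\varphi_z\rangle\varphi_z$ with complex $|\varepsilon_z|\le1$,

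$$\|(T_if_i)\|_p\le C\|(f_i)\|_p.\tag{9}$$

*Claim 2.* Each non-empty cell $E_t$ can be split into at most $C$ simple pieces $E_{t,m}$ and given a set $G_t$ from claim 1. There are integers $s_{t,m,n}$, $n\ge0$, such that the sets $H_{t,m,0}=E_{t,m}$ and $H_{t,m,n}=s_{t,m,n}+G_t$, $n\ge1$, satisfy the following.

(i) $E_{t,m}\subset s_{t,m,0}+G_t$.

(ii) The $H_{t,m,n}$ with $n\ge1$ are pairwise disjoint sets of positive integers and form an LP family.

(iii) $H_{t,m,n}\cup H_{t,m,n+1}$ has $\Delta$-diameter at most $C$ for all $n\ge0$.

#### A.1.1. Proof of claim 1

Rescale the co-ordinates so that $B=[-1,1]^D$. By Hermite's reduction theorem (Cassels, 1959), $\Lambda$ has a basis $v_1,\dots,v_D$ whose lengths have product at most $C\det\Lambda$. Each $v_k$ then makes an angle bounded below with the span of the others, so $|\sum x_kv_k|_\infty\ge c_1\sum|x_k||v_k|_\infty$.

Put $N_k=\lceil1/(D|v_k|_\infty)\rceil$ and $\Lambda'=\bigoplus N_kv_k\mathbb Z$. Non-zero points of $\Lambda'$ have norm at least $3c:=c_1/D$. Every coset of $\Lambda'$ in $\Lambda$ meets $B$, since it contains a point $\sum n_kv_k$ with $0\le n_k<N_k$.

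Cover $B$ by at most $C$ boxes $B_1=cB,B_2,\dots\subset B$, each contained in a translate of $cB$. A coset has at most one point in each. Select from each coset its point in the first box that it meets. The selected points are the points of $\Lambda$ in

$$\bigcup_k\Big(B_k\setminus\bigcup_{k'<k}\ \bigcup_{w\in\Lambda'\cap2B}(B_{k'}+w)\Big).$$

As $|\Lambda'\cap2B|\le C$, they are $\lambda(G)$ for a simple set $G$ with the required inclusions.

Let stars denote dual lattices. For $z\in\Lambda'^*/\Lambda^*$ put

$$\varphi_z=|G|^{-1/2}\sum_{l\in G}e(-\lambda(l)\cdot z)\,e_l.$$

These form an orthonormal basis, by orthogonality of the characters of $\Lambda/\Lambda'$.

By rule (R1), it suffices to prove inequality (9) for functions with spectra in their sets $G$. Let $f$ be one, and let $F(\omega)=\sum f_l\,e(\lambda(l)\cdot\omega)$ be its lift (Appendix B.1). Then $\langle f,\varphi_z\rangle=|G|^{-1/2}F(z)$. Let $\mu$ be counting measure on $\Lambda'^*$, multiplied by the covolume of $\Lambda'^*$. Fix a Schwartz function $K$ with $\hat K=1$ on $B$. Comparing Fourier coefficients shows that the lift of $\sum\varepsilon_z\langle f,\varphi_z\rangle\varphi_z$ is the projection of $K*(\varepsilon F\mu)$ on the frequencies $\lambda(G)$.

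Take a non-negative Schwartz function that exceeds 1 on a unit cube and has spectrum in $cB$. Poisson summation applied to its translates shows that $\mu$ gives mass at most $C$ to every unit cube. Hence

$$\int|K(\omega-z)||K(z-\omega')|\,\mu(\mathrm dz)\le C(1+|\omega-\omega'|)^{-D-1}.$$

Since $F=K*F$, we obtain $|K*(\varepsilon F\mu)|\le C\mathcal MF$, where $\mathcal M$ is the maximal operator over boxes. This bound is unaffected by the rescaling. Inequality (9) now follows from lemma 1 and facts (a) and (c) of Appendix B.1.

#### A.1.2. Proof of claim 2

*Centres.* Choose a maximal set of positive integers with mutual $\Delta$-distances at least 3, and call its members centres. The sets $N(w)=\{l\ge1:\Delta(l,w)\le1\}$, for centres $w$, are disjoint unions of cells. By subadditivity,

$$w+h\in N(w)\qquad\text{if }\rho_j(h)\le\rho_j(w)/2\text{ for }0\le j\le d.\tag{10}$$

*An expanding map.* Fix $d+1$ primes exceeding 256, the largest being $k_*$. Given $l\ge1$ and $j\ge1$, all but at most one of these primes $k$ satisfy

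$$\rho_j(kl)\ge\min\{16\rho_j(l),\,1/(4k_*^2)\}.\tag{11}$$

If $\rho_j(l)<1/(2k_*)$, this follows from inequality (6). Otherwise it follows from Bézout's identity, which gives $\rho_j(l)\le k_*\{\rho_j(kl)+\rho_j(k'l)\}$ for any two of the primes.

Thus one prime $k$ satisfies inequality (11) for all $j\ge1$. Let $\Phi(l)$ be a centre within distance 2 of $kl$. Its values of $\rho_0,\dots,\rho_d$ are within a factor 8 of those of $kl$. With $c_0=1/(32k_*^2)$, iteration gives

$$\rho_0(\Phi^nl)\ge2^n\rho_0(l),\qquad\rho_j(\Phi^nl)\ge\min\{2^n\rho_j(l),c_0\}\quad(j\ge1).\tag{12}$$

We also have $\rho_j(\Phi l)\le8k_*\rho_j(l)$ for all $j$, and $\rho_j\le1$ for $j\ge1$. Hence $\Delta(\Phi l,l)\le C_0$ for an integer $C_0=C_0(D)$.

*Pieces.* Put $\zeta=c_0/4$. Let $B_t$ be the box with half-side $\zeta2^{t_0}$ in the first co-ordinate, $(\zeta2^{t_j})^2$ in the $x$-co-ordinate of $\rho_j$ and $\zeta2^{t_j-1}$ in its $y$-co-ordinates. Let $G_t$ be the set that claim 1 attaches to it. Then $\rho_j\le\zeta2^{t_j}$ on $G_t$ for all $j$.

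We have $\lambda(E_t)\subset(2/\zeta)^2B_t$. Partition this box into at most $C$ boxes, each inside a translate of $(c/2)B_t$. Let $E_{t,m}$ be the resulting non-empty pieces of $E_t$, and choose $s_{t,m,0}\in E_{t,m}$. If $l$ and $l'$ lie in one piece, then $\lambda(l)-\lambda(l')\in\Lambda\cap cB_t\subset S$. This point is therefore $\lambda(l-l')$, and $l-l'\in G_t$. This proves property (i).

*Offsets.* Choose $l_t\in E_t$. The pigeonhole principle, applied to the bounded co-ordinates of $\lambda(0),\lambda(l_t),\lambda(2l_t),\dots$, gives a multiple $o_t=k_tl_t$ with $1\le k_t\le K_0=K_0(D)$ and $\rho_j(o_t)\le\zeta$ for $j\ge1$. On $o_t+G_t$ we have

$$\rho_j\le3K_02^{t_j}\quad(j\ge0),\qquad\rho_j\le c_0/2\quad(j\ge1).\tag{13}$$

Fix an integer $Q$ with $2^Q\ge8K_0$. Suppose that $j=0$, or that $t_j\le-Q$. Then $\rho_j(o_t)\ge2^{t_j}$, by inequality (6) in the second case. Thus $o_t+G_t$ consists of positive integers, and for these $j$

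$$t_j-1\le t_j(l)\le t_j+Q-2,\qquad l\in o_t+G_t.\tag{14}$$

*Colours.* Colour the piece $(t,m)$ by the data

$$m,\qquad t\bmod Q,\qquad\big(t_j\vee(-Q)\big)_{j\ge1}.$$

There are $L\le C$ colours, which we number $0,\dots,L-1$. Let $E'_t$ be the union of the cells that meet $o_t+G_t$. Two distinct pieces of one colour have indices $t,t'$ that differ by at least $Q$ in a co-ordinate where inequality (14) applies to both. Hence, within a colour, the sets $E'_t$ are disjoint.

Give a centre $w$ the colour $\lfloor t_0(w)/C_0\rfloor\bmod L$. Each application of $\Phi$ raises $t_0$ by at least 1 and at most $C_0$. Therefore every $LC_0+1$ consecutive centres on an orbit include all the colours. Let $w_{t,m,1},w_{t,m,2},\dots$ be the successive members of $(\Phi^kl_t)_{k\ge Q}$ with the colour of $(t,m)$. Put $s_{t,m,n}=w_{t,m,n}+o_t$ for $n\ge1$.

By expressions (10), (12) and (13), with $w=w_{t,m,n}$,

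$$H_{t,m,n}\subset N(w)\cap(w+E'_t).\tag{15}$$

Property (iii) follows, since at most $C$ applications of $\Phi$ separate consecutive terms of $l_t,w_{t,m,1},w_{t,m,2},\dots$.

The sets $H_{t,m,n}$ with different centres are disjoint. Those with the same centre come from distinct pieces of one colour, so they are disjoint too. For each colour, the sets on the right of inclusion (15) form an LP family, by rules (R2) and (R3). The $H_{t,m,n}$ are simple, so rule (R1) and a sum over the colours give property (ii).

#### A.1.3. Assembly of the basis

Let $H$ be the union of all the $H_{t,m,n}$ with $n\ge1$. Fix a piece, omit the subscripts $t,m$, and put

$$R=(E\setminus H)-s_0\subset G,\qquad A_n=(s_n+R)\cup\big(s_{n+1}+(G\setminus R)\big),\quad n\ge0.$$

As the piece varies, the sets $s_0+R$ partition the positive integers outside $H$. Each $H_n$, $n\ge1$, is divided between $A_{n-1}$ and $A_n$. Hence the sets $A_n$ partition the positive integers. They are our tiles, and they have bounded diameter by property (iii). The functions

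$$\psi_{n,z}=e_{s_n}P_R\varphi_z+e_{s_{n+1}}P_{G\setminus R}\varphi_z$$

form an orthonormal basis of the polynomials with spectrum in $A_n$.

For the tile $A=A_n$ put

$$f_A=P_R(e_{-s_n}P_{H_n}f)+P_{G\setminus R}(e_{-s_{n+1}}P_{H_{n+1}}f),$$

so that $\langle f,\psi_{n,z}\rangle=\langle f_A,\varphi_z\rangle$. Now $P_Rh=e_{-s_0}P_E(I-P_H)(e_{s_0}h)$ and $P_{G\setminus R}=P_G-P_R$. By rules (R1) and (R4), any sequence of these projections is bounded for the norm $\|(\cdot)\|_p$. The pieces form an LP family by rules (R1) and (R2), and the other sets $H_n$ do so by property (ii). Each of these sets serves at most two tiles. Therefore

$$\|(f_A)_A\|_p\le C\|f\|_p,\qquad1<p<\infty.$$

Let $\mathcal T$ multiply finitely many coefficients in the system $(\psi)$ by complex numbers of modulus at most 1, and annihilate everything else. With $T_A$ the corresponding operators of claim 1, and $p'$ the conjugate exponent,

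$$|\langle\mathcal Tf,f'\rangle|=\Big|\sum_A\langle T_Af_A,f'_A\rangle\Big|\le\|(T_Af_A)\|_p\,\|(f'_A)\|_{p'}\le C\|f\|_p\|f'\|_{p'}.$$

Take for $(b_i)$ the constant 1 and all the functions $\sqrt2\operatorname{Re}\psi$ and $\sqrt2\operatorname{Im}\psi$. For real $f$, multiplying their coefficients by numbers in $[-1,1]$ does not increase any $|\langle f,\psi\rangle|$. The sum in inequality (2) thus equals $\varepsilon f_0+2\operatorname{Re}\mathcal Tf$ for some $\mathcal T$ as above. This proves inequality (2) on $L^p$.

The frequencies in a tile have bounded ratios. Hence the $j$th dyadic block of that sum depends only on the blocks $j'$ of $f$ with $|j-j'|\le C$. This gives inequality (2) on all of $B^s_{p,r}$. As the $b_i$ span the trigonometric polynomials, their expansions converge unconditionally in $L^p$.

Finally, let $\kappa(l)$ be the value of $\kappa_i$ on the tile containing $|l|$, and $\kappa(0)=|g_0|$. Under condition G, the multipliers $g_l/\kappa(l)$ and $\kappa(l)/\bar g_l$ are bounded above and below in modulus. They map $(b_i)$ to $(\mathcal V_i)$ and $(\mathcal U_i)$, which are therefore Riesz bases. This proves theorem 2.

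### A.2. Proof of theorem 3

Suppose that a decomposition is unconditional in $X=L^p$ or $X=B^s_{p,r}$.

#### A.2.1. From the basis to multipliers

For $\tau>0$ put $m_\tau(l)=\sum_{\kappa_i\le\tau}|\langle b_i,e_l\rangle|^2\in[0,1]$. Inequality (3) gives $m_\tau(l)\le C\tau^2/|g_l|^2$ and $1-m_\tau(l)\le C|g_l|^2/\tau^2$. In particular,

$$m_\tau(l)\le C\tau/|g_l|,\qquad1-m_\tau(l)\le C|g_l|/\tau.\tag{16}$$

Conjugate the projection on $(b_i)_{i\in I}$ by a translation, and average over translations, as in Rudin (1962). The result is the multiplier $\sum_{i\in I}|\langle b_i,e_l\rangle|^2$. Letting $I$ increase shows that $m_\tau$ has $X$-norm at most $C$ on trigonometric polynomials. For polynomials with spectrum in $[N/2,4N]$, the $X$-norm is uniformly equivalent to a multiple of the $L^p$-norm. On these, $m_\tau$ therefore has $L^p$-norm at most $C$.

#### A.2.2. From the circle to the plane

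Fix $\delta,\varrho>0$ and a smooth probability density $\phi$ on $T^d$ supported within distance $\varrho$ of 0. The functions

$$\xi\mapsto N^{-1}\sum_{N\le k<2N}m_{\delta N^{-\nu}}(k)\,\phi(k\alpha-\xi)$$

are bounded in every $C^j$-norm, so a subsequence converges uniformly to a smooth function $M$. By Weyl's equidistribution theorem and inequality (16), $0\le M\le1$ and

$$M(\xi)\le\frac{C\delta}{(|P(\xi)|-C\varrho)_+},\qquad1-M(\xi)\le\frac{C(|P(\xi)|+\varrho)}{\delta}.\tag{17}$$

For fixed $l$, along the subsequence,

$$M(l\alpha)=\lim N^{-1}\sum_{N\le k<2N}m_{\delta N^{-\nu}}(k+l)\,\phi(k\alpha).$$

The weights have total mass tending to 1. For a fixed trigonometric polynomial $f$ and large $N$, each $e_kf$ has spectrum in $[N/2,4N]$. Hence the multiplier $M(l\alpha)$ has norm at most $C$ on $L^p(T)$, independently of $\delta$ and $\varrho$.

This multiplier is the operator $f\mapsto\sum_{n\in\mathbb Z^d}\hat M(n)f(\cdot+n\cdot\alpha)$, whose coefficients are summable. Truncate the sum, and test it on linear combinations of indicators of equal, very short arcs placed at finitely many of the distinct points $n\cdot\alpha$. It follows that convolution with $\hat M(-\,\cdot)$ has norm at most $C$ on $\ell^p(\mathbb Z^d)$. Integrating over the cosets of $\mathbb Z^d$ shows that $M$, as a periodic function, is a multiplier of $L^p(\mathbb R^d)$ of norm at most $C$. By duality we may now assume that $p>2$.

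The restriction of a continuous multiplier to an affine subspace has no larger norm (de Leeuw, 1965). By condition (7), $u$ and $v$ are linearly independent. For $h>0$ take $\delta=h^{5/2}$ and $\varrho=h^3$. For $s\in[0,1]$ and $\eta\in\mathbb R^2$ put

$$\xi_s(\eta)=\xi^0+h(-s/2+h^{1/2}\eta_2)\,v+h^2(s^2/4+h^{1/2}\eta_1)\,u.$$

Taylor's formula and condition (7) give, locally uniformly in $\eta$,

$$P(\xi_s(\eta))=h^{5/2}\,\partial_uP(\xi^0)\,(\eta_1+s\eta_2)+O(h^3).$$

For fixed $h$, the functions $M\circ\xi_s$ are translates of a single multiplier of $L^p(\mathbb R^2)$. By modulation and Khinchin's inequality, their operators $T_s$ satisfy

$$\|(T_sf_s)\|_p\le C\|(f_s)\|_p.\tag{18}$$

This step follows Meyer's lemma in Fefferman (1971).

Fix a finite set of slopes $s$, and take weak-star limits $M_s$ of $M\circ\xi_s$ along a sequence $h\to0$. For $f_s\in L^2\cap L^p$ the images converge weakly in $L^2$, so inequality (18) persists. Inequality (17) becomes

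$$|M_s(\eta)|\le C\min(1,|\eta_1+s\eta_2|^{-1}),\qquad|1-M_s(\eta)|\le C|\eta_1+s\eta_2|\tag{19}$$

almost everywhere. The constants do not depend on the set of slopes. This contradicts lemma 2 in Appendix B.2, and proves theorem 3.

### A.3. Proof of theorem 1

Clearly (b) implies (a). By equation (4), $2\pi l|g_l|=|P(l\alpha)|$ for $l\ge1$, where

$$P(\xi)=c_1+\sum_{k\ge2}c_ke(\xi_k),\qquad\alpha_k=a_1-a_k.$$

#### A.3.1. Statement (c) implies statement (b)

By theorem 2, it is enough to check condition G.

If $g$ is monotone, we may assume that $c_k>0$ for all $k\ge2$. Then $\operatorname{Re}P=\sum_{k\ge2}c_k\{\cos(2\pi\xi_k)-1\}$ vanishes only at the origin of the torus. Near the origin, $|\operatorname{Re}P|\asymp|\xi|^2$ and $\operatorname{Im}P=2\pi\sum_{k\ge2}c_k\xi_k+O(|\xi|^3)$. Thus

$$|P(\xi)|\asymp|\xi_2+\gamma\cdot y|\vee4|y|_\infty^2,\qquad y=(\xi_3,\dots,\xi_J),\quad\gamma=(c_3,\dots,c_J)/c_2.$$

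Minimize the right-hand side over the representatives of $\xi$. This gives a continuous function on the torus that vanishes only at the origin and is unchanged near it. By compactness it is comparable with $|P|$ everywhere. At $\xi=l\alpha$ it equals $\rho(l)^2$, for the gauge (5) with $\beta=(\alpha_3,\dots,\alpha_J)$ and first parameter $\alpha_2+\gamma\cdot\beta$. So $|g_l|\asymp\rho(l)^2/l$, and condition G holds. Independence of the knots was not used here.

If there are four jumps of equal size, order them as $c,c,-c,-c$. Put $\phi_k=-2\pi la_k$ and

$$U=\frac{\phi_1+\phi_2-\phi_3-\phi_4}4,\quad V=\frac{\phi_1-\phi_2+\phi_3-\phi_4}4,\quad W=\frac{\phi_1-\phi_2-\phi_3+\phi_4}4.$$

Then

$$|P(l\alpha)|^2=16c^2(\sin^2U\cos^2V\cos^2W+\cos^2U\sin^2V\sin^2W).$$

Each of $U,V,W$ has the form $\pi l\vartheta$ with $\vartheta$ irrational. Since $|\sin\pi l\vartheta|\asymp\|l\vartheta\|$ and $|\cos\pi l\vartheta|\asymp\|2l\vartheta\|/\|l\vartheta\|$, condition G holds with six gauges of dimension 1.

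#### A.3.2. Statement (a) implies statement (c)

Suppose that (c) fails. There are at least two jumps of each sign, so $J\ge4$ and each $|c_k|$ is less than the sum of the others. Hence there is a non-degenerate closed polygon with these sides: complex numbers $z_k$ that span $\mathbb C$ over $\mathbb R$, with $|z_k|=|c_k|$ and $\sum z_k=0$. We show that the polygon can be chosen so that, for some $v\in\mathbb R^J$,

$$\sum v_kz_k=0,\qquad\sum v_k^2z_k\ne0.\tag{20}$$

The space $\mathcal A=\{v:\sum v_kz_k=0\}$ has dimension $J-2$ and contains the constants. If no $v$ satisfies condition (20), then $\mathcal A$ is closed under squaring, and so is a subalgebra of $\mathbb R^J$. It therefore consists of the vectors that are constant on the blocks of a partition with $J-2$ blocks. The $z_k$ sum to zero on each block, so each block has at least two members. This forces $J=4$ and, after renumbering, $z_2=-z_1$ and $z_4=-z_3$.

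In that case $z_1$ and $z_3$ are linearly independent, and $|z_1|\ne|z_3|$ because (c) fails. Reflect $z_2$ and $z_4$ in the line $\mathbb R(z_1+z_3)$. The polygon remains closed and non-degenerate, and $z_2$ moves. Now no side equals $-z_1$, so condition (20) has a solution.

Rotate the polygon so that $z_1=c_1$, and write $z_k=c_ke(\xi^0_k)$. Subtract $v_1$ from each $v_k$, which changes neither sum in condition (20). At $\xi^0$ we then have

$$P=0,\qquad\partial_vP=0,\qquad\partial_v^2P=-4\pi^2\sum v_k^2z_k\ne0.$$

The map $u\mapsto\partial_uP=2\pi\mathrm i\sum_{k\ge2}u_kz_k$ is onto $\mathbb C$, so condition (7) holds for some $u$. By theorem 3, (a) fails. This proves theorem 1.

### A.4. Proofs of propositions 1 and 2

By theorem 2, $\|\sum x_ib_i\|_p$ is equivalent to the norm $\mathcal N(x)=\sup_{|\varepsilon_i|\le1}\|\sum\varepsilon_ix_ib_i\|_p$, which is increasing in each $|x_i|$. For random coefficients, Jensen's inequality gives

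$$\mathbb E\,\mathcal N(x)\ge\mathcal N\big((\mathbb E|x_i|)_i\big).\tag{21}$$

*An oracle inequality.* Our choice of $\kappa_i$ gives $\|\mathcal U_i\|_2\le1$. So $\hat\theta_i=\theta_i+n^{-1/2}\sigma_iZ_i$, where $Z_i$ is centred Gaussian with variance at most 1. The spectrum of $b_i$ lies in $\{1+|l|\le C\sigma_i\}$. Hence $\|b_i\|_\infty\le C\sigma_i^{1/2}$, and at most $Cn$ indices have $\sigma_i\le n$.

If $\sigma_i>n$, the error in the $i$th coefficient is $|\theta_i|\le C\|f\|_1\sigma_i^{1/2}\le C\|f\|_1\sigma_i\delta_n$. If $\sigma_i\le n$, the error is at most

$$\tfrac32(|\theta_i|\wedge\eta\sigma_i\delta_n)+3n^{-1/2}\sigma_i|Z_i|\,\mathbb I\{|Z_i|>\tfrac12\eta\sqrt{\log n}\}.$$

By the triangle and Cauchy–Schwarz inequalities, the second terms contribute at most $Cn^2n^{-\eta^2/(16p)}\le Cn^{-1/2}$ to the $p$th root of the risk. Thus

$$(\mathbb E\|\hat f_n-f\|_p^p)^{1/p}\le C\{K_p(f,\delta_n)+n^{-1/2}\},\tag{22}$$

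uniformly for bounded $\|f\|_1$.

*Proof of proposition 1.* We have $K_p(f,\delta_n)\le C\sqrt{\log n}\,K_p(f,n^{-1/2})$. A constant function in $\Theta$ shows that $R_n\ge cn^{-p/2}$. So inequality (22) gives the upper bound.

For the lower bound, fix $f\in\Theta$ and a finite set $I$, and put $d_i=c(|\theta_i|\wedge n^{-1/2}\sigma_i)$. For small $c$, inequality (2) puts all the functions $f_\omega=\sum_I\omega_id_ib_i$, $\omega_i=\pm1$, in $\Theta$. Changing one sign gives a Kullback–Leibler divergence of $2nd_i^2\kappa_i^2\|\mathcal V_i\|_2^2\le C$.

Under the uniform prior on $\omega$, the two-point testing bound therefore gives $\mathbb E|\langle\tilde f,b_i\rangle-\omega_id_i|\ge c'd_i$ for any estimator $\tilde f$. By inequalities (2) and (21), $\mathbb E\|\tilde f-f_\omega\|_p\ge c''\|\sum_Id_ib_i\|_p$. Let $I$ increase, take the supremum over $f$, and use Jensen's inequality for the $p$th power.

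For the boxcar, the only constant that depends on $a$ is the one in $|g_l|\le C/(1+|l|)$. This gives the stated uniformity.

*Proof of proposition 2.* We have

$$|\theta_i|\wedge\delta\sigma_i\le\sum_{k\ge0}2^{1-k}|\theta_i|\,\mathbb I(|\theta_i|\le2^k\delta\sigma_i).$$

Since $\gamma<1$, condition (8) implies that $K_p(f,\delta)\le C\delta^\gamma$, and inequality (22) gives the rate.

Conversely, if $|\theta_i|\le\eta\sigma_i\delta_n/2$, the $i$th coefficient of $\hat f_n$ is zero with probability at least $\frac12$. Its expected error is then at least $|\theta_i|/2$. By inequality (21), the assumed rate gives the bound (8) at $\delta=\eta\delta_n/2$. Monotonicity of $\mathcal N$ and $\delta_{n+1}/\delta_n\to1$ extend it to all small $\delta$. For the remaining $\delta$, the norm in condition (8) is at most $C\|f\|_p$.

## Appendix B

### B.1. Littlewood–Paley inequalities

Let $\Lambda\subset\mathbb R^D$ be a lattice, $\Omega=\mathbb R^D/\Lambda^*$ and $1<p<\infty$. Functions on $\Omega$ have frequencies in $\Lambda$. We use the following classical facts, whose constants depend only on $D$ and $p$. For the Euclidean and discrete versions see Stein (1970), Fefferman and Stein (1971) and Edwards and Gaudry (1977). They pass to $\Omega$ by transference (Coifman and Weiss, 1977).

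(a) (M. Riesz.) If each $\Pi_i$ projects on the frequencies in a box, then $\|(\Pi_iF_i)\|_p\le C\|(F_i)\|_p$.

(b) (Littlewood–Paley.) Partition each axis into $\{0\}$ and the sets $\{2^k\le|x|<2^{k+1}\}$, $k\in\mathbb Z$. A function bounded by 1 and constant on the products of these sets is a multiplier of norm at most $C$.

(c) (Fefferman–Stein.) The maximal operator over boxes satisfies $\|(\mathcal MF_i)\|_p\le C\|(F_i)\|_p$.

(d) (Stechkin.) If $\vartheta:\Lambda\to T$ is a homomorphism and $h$ has bounded variation on $T$, then $h\circ\vartheta$ is a multiplier of norm at most $C(\|h\|_\infty+\operatorname{Var}h)$.

We also use the consequence of the Khinchin–Kahane inequality that a bounded linear map from a subspace of $L^p$ into $L^p$ or $L^p(\ell^2)$ extends boundedly to $\ell^2$-valued functions.

**Lemma 1.** With $\lambda$ and $\Lambda$ as in Appendix A.1, the lift $F(\omega)=\sum f_l\,e(\lambda(l)\cdot\omega)$ of a trigonometric polynomial $f$ satisfies $\|F\|_{L^p(\Omega)}\asymp\|f\|_p$. The same holds for sequences. The constants depend only on $D$ and $p$.

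*Proof.* Add the co-ordinates of $\lambda$ one at a time, taking the $y$-co-ordinates of a gauge before its $x$-co-ordinate. At each stage the lattice has a unipotent triangular generating matrix. The unit cube is therefore a fundamental domain for its dual.

The new co-ordinate is the representative $\{\vartheta\}\in[-\frac12,\frac12)$ of a homomorphism $\vartheta$ from the previous lattice to $T$. When the new variable equals $v\in[0,1)$, the new function is the image of the previous one under the multiplier $e(v\{\vartheta\})$. By fact (d), this multiplier and its reciprocal are bounded uniformly in $v$. Integrating over $v$ proves the lemma. ∎

Rule (R1) follows from lemma 1 and fact (a), since modulation leaves $\|(f_i)\|_p$ unchanged.

The condition $\rho<2^k$ reads $|x|<4^k$ and $|y|_\infty<2^{k-1}$. By facts (a) and (b), every choice of values $0,\pm1$ on the cells is thus a bounded multiplier. Averaging over signs gives rule (R2).

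Rule (R3) follows from the vector-valued extension and the identity

$$P_{A_i\cap(w_i+A'_k)}f=e_{w_i}P_{A'_k}(e_{-w_i}P_{A_i}f).$$

For rule (R4), $|\langle P_Hf,f'\rangle|\le\|(P_{A_i}f)\|_p\|(P_{A_i}f')\|_{p'}$. So $P_H$ is bounded, and so is its vector-valued extension.

### B.2. A Besicovitch argument

**Lemma 2.** Let $2<p<\infty$ and $C<\infty$. There is a finite set of slopes in $[0,1]$ for which no multipliers $M_s$ on $\mathbb R^2$ satisfy both inequality (19) and, for all $f_s\in L^2\cap L^p$, inequality (18).

*Proof.* Take the $2^n$ slopes $s=\sum_{k=1}^n\epsilon_k2^{-k}$, $\epsilon_k\in\{0,1\}$, and suppose that such multipliers exist.

*Each operator moves mass along its tube.* For $0<r\le1$ put $w=r2^{-n}$, $\phi=(2r)^{-1}\mathbb I_{[-r,r]}$ and $\chi=\mathbb I_{[0,w]}$. Let $y=\ell_s(x)$ be a line of slope $s$, and put $f_s(x,y)=\phi(x)\chi(y-\ell_s(x))$. After a shear, Plancherel's identity in $y$ shows that

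$$k_s(x)=w^{-1}\int T_sf_s(x,y)\,\chi(y-\ell_s(x))\,\mathrm dy$$

has Fourier transform

$$\hat k_s(\tau)=\hat\phi(\tau)\,w^{-1}\int M_s(\tau-s\eta_2,\eta_2)\,|\hat\chi(\eta_2)|^2\,\mathrm d\eta_2.$$

In particular $k_s$ does not depend on the intercept of $\ell_s$. By inequality (19), $\|k_s\|_2\le C'$ and $|1-\hat k_s(\tau)|\le C'|\tau|$, uniformly in $r$, $n$ and $s$.

Let $\vartheta$ be smooth and supported in $[-1,1]$, with $0\le\vartheta\le\vartheta(0)=1$. The second bound gives $\int k_s(x)\vartheta(x/A)\,\mathrm dx=1+O(1/A)$. Fix $A>2$ so that $\int_{-A}^A|k_s|\ge\frac34$. By the first bound, fix $r$ so that $\int_{-2r}^{2r}|k_s|\le\frac14$. Both choices are independent of $n$ and $s$.

One of the intervals $\pm[2r,A]$ then carries $\int|k_s|^2\ge1/(16A)$. Choose a sign that works for at least half of the slopes, and call that interval $I$. Let

$$U=\bigcup_s\{(x,y):x\in I,\ 0\le y-\ell_s(x)\le w\}.$$

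By the Cauchy–Schwarz inequality in $y$, whatever the intercepts,

$$\int_U\sum_s|T_sf_s|^2\ge\frac{2^{n-1}w}{16A}=\frac r{32A}.\tag{23}$$

*Choice of the intercepts.* We use a variant of the Perron–Schoenberg construction as presented by Keich (1999). With the sign chosen above, put

$$x_k=\pm\{A-k(A-2r)/n\}\quad(0\le k\le n),\qquad\ell_s(x)=\sum_{k=1}^n\epsilon_k2^{-k}(x-x_k).$$

For $|x|\le r$, the numbers $|x-x_k|$ decrease in $k$ and are at least $r$. Two lines whose digits first differ at place $k$ are thus at least $2^{-n}|x-x_k|\ge w$ apart. So the $f_s$ have essentially disjoint supports, and $\|(f_s)\|_p$ does not depend on $n$.

Now let $x$ lie between $x_k$ and $x_{k+1}$. Once the first $k$ digits are fixed, $\ell_s(x)$ varies by at most $\sum_{i>k}2^{-i}(i-k)A/n\le2^{1-k}A/n$. The section of $U$ at $x$ therefore has length at most $2A/n+2^kw$. Summing over $k$ gives $|U|\le(2A^2+A)/n$.

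By Hölder's inequality and inequality (18), the left-hand side of inequality (23) is at most

$$C^2|U|^{1-2/p}\|(f_s)\|_p^2=O(n^{-(1-2/p)}).$$

This is a contradiction for large $n$. ∎
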